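# Trading Random Examples for Queries in Testing Graph Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tester for a graph property may query vertex pairs of its choice, or it may only receive random labeled pairs, called examples. It is known that a constant number of queries can do the work of linearly many examples. We ask about the opposite direction: which graph properties that are testable from examples are also testable with a constant number of queries?

We show that, for every constant $\alpha>0$, *every* property of $N$-vertex graphs that is testable from $\mathrm{poly}(1/\epsilon)\cdot N^{1-\alpha}$ examples is testable with $\mathrm{poly}(1/\epsilon)$ queries. We also determine the rate of exchange. A tester using $N^{1-1/k}$ examples can always be replaced by one making $(1/\epsilon)^{2^{O(k)}}$ queries, and $(1/\epsilon)^{2^{\Omega(k)}}$ queries are sometimes necessary. In particular, no bound of the form $N^{1-o(1)}$ on the number of examples implies constant query complexity.

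## 1 Introduction

This paper concerns the following question.

> Let $\mathcal P$ be a graph property about which we know only one thing: it can be tested from $N^{0.99}$ random labeled vertex pairs. Suppose that we are now allowed to choose the pairs. How many do we need?

Goldreich, Goldwasser and Ron [GGR96] defined property testing in terms of random examples, with queries as an optional addition. They tested many graph properties with $\mathrm{poly}(1/\epsilon)$ queries, and showed that without queries these properties require a number of examples that grows with $N$. Their results concern specific, highly structured properties. In our question the property is arbitrary, and there is no evident reason for queries to save anything. We show that $\mathrm{poly}(1/\epsilon)$ queries always suffice.

**The setting.** A graph on $V=[N]$ is a symmetric $0/1$ matrix $G$ with zero diagonal. A *property* is a set of graphs closed under isomorphism. A graph is *$\epsilon$-far* from $\mathcal P$ if it differs from every $N$-vertex member of $\mathcal P$ in more than $\epsilon N^2$ entries. An *$\epsilon$-tester* accepts members of $\mathcal P$ and rejects $\epsilon$-far graphs, each with probability at least $2/3$. An *example* is a triple $(x,y,G(x,y))$ with $(x,y)$ uniform in $V^2$. A tester that uses examples makes no queries. All testers know $N$, and their running time is unrestricted.

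### 1.1 From Examples to Queries

**Theorem 1.1.** *Let $k\ge1$ be an integer, $\epsilon>0$ and $0<\gamma\le 1/2$. If a property of $N$-vertex graphs has an $\epsilon$-tester that uses at most $N^{1-1/k}$ examples, then it has an $(\epsilon+\gamma)$-tester that makes $(1/\gamma)^{2^{O(k)}}$ non-adaptive queries. The constant in the $O$-notation is absolute.*

The exponential growth of the degree is unavoidable. This is so even if the queries are adaptive and the given tester is far more accurate than the one we seek.

**Theorem 1.2.** *There is a constant $c>0$ such that for every integer $k\ge1/c$, all $0<\epsilon'\le\epsilon\le c$, and all sufficiently large $N$, there is an $N$-vertex graph $G$ for which the following holds. Isomorphism to $G$ has an $\epsilon'$-tester that uses at most $N^{1-1/k}$ examples, but every $\epsilon$-tester for it makes at least $(1/\epsilon)^{2^{ck}}$ queries.*

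Together, the theorems identify exactly which bounds on the number of examples imply constant query complexity.

**Corollary 1.3.** *Let $C(\cdot)$ denote a function of $\epsilon$ alone.*

1. *Let $\alpha>0$. A graph property testable from $C(\epsilon)N^{1-\alpha}$ examples is testable with $\mathrm{poly}(1/\epsilon)+C(\epsilon/2)^{4/\alpha}$ queries, where the polynomial depends only on $\alpha$. The second term is needed only when $N<C(\epsilon/2)^{2/\alpha}$.*
2. *Let $m:\mathbb N\to\mathbb N$ satisfy $\limsup \log m(N)/\log N\ge1$. Then some graph property is testable from $C(\epsilon)m(N)$ examples, but not with a number of queries independent of $N$.*

**Our techniques.** With high probability, $N^{1-1/k}$ random pairs form a forest whose components have at most $k$ edges. Their labels therefore reveal only the densities of small trees in the graph. One might try to estimate these densities by queries, but the precision falls short. Examples determine them to within $N^{-\Omega(1)}$, and the given tester may rely on all of these digits. Constantly many queries give only constant precision.

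We therefore do not simulate the given tester. We use it only in the analysis, as follows. Our queries verify that the input can be changed slightly so that its tree densities become *exactly* those of a member of $\mathcal P$. The given tester cannot tell the changed graph from that member, so the input must be close to $\mathcal P$.

Exact equality of tree densities follows from a linear system with $2^{O(k)}$ equations per vertex, to be solved with edge weights in $[0,1]$. The system may be arbitrarily ill-conditioned, and may have only one solution. Our main technical result, Theorem 3.1, shows that closeness to a solution is nevertheless certified by coarse statistics of a partition into $\mathrm{poly}(1/\epsilon)$ parts. Duality divides the vertex pairs into those where the solution is essentially forced and those where it has room to move. The dividing line is defined by a matrix of low rank, so it is approximately a union of few blocks. Errors are then absorbed in the blocks that have room.

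For Theorem 1.2, we use trees with fewer than $k$ edges to give each vertex $2^{\Omega(k)}$ coordinates, and to force a geometric graph in that dimension.

### 1.2 Other Related Work

**Testing from examples.** Goldreich and Ron [GR16] studied such testers systematically. They showed that Bipartiteness takes $\Theta(N)$ examples, improving the $\Omega(\sqrt N)$ bound of [GGR96]. Intermediate exponents arise naturally. For instance, being a clique plus isolated vertices is testable from $O(N^{2/3}/\epsilon)$ examples, even under an arbitrary distribution [Fei26].

The general transformations in [GR16, FLV15] turn queries into examples. In our direction, the closest result we know is that of Blais and Yoshida [BY19]: a graph property testable from a *constant* number of examples is essentially determined by the edge density.

**Exact repair.** In an appendix to [GGR96], Alon showed that a nearly regular graph is close to a regular one. Gishboliner [Gis20] extended this to arbitrary degree sequences, and deduced that every property of the degree sequence is testable with $\mathrm{poly}(1/\epsilon)$ queries. These results concern one equation per vertex, with all coefficients equal. Theorem 3.1 allows any fixed number of equations with arbitrary coefficients, though it produces a weighted graph.

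**Borrowed tools.** Tree densities are the invariants of fractional isomorphism [Dvo10, DGR18, GRo22]. Lemma 3.3 is a case of the semialgebraic regularity lemma [FPS16], which we prove by Clarkson's method [Cla87] to track the dimension. Lemma 4.1 is a known kind of sampling theorem [AFKK03, BHHS11], and its proof follows the hybrid argument of [GGR96]; see also [SS24, CS26]. Section 5 uses the forcing method of Lovász and Szegedy [LS11]. The connection between having many distinct neighborhoods and the hardness of testing isomorphism is due to Fischer [Fis05].

## 2 Definitions and Observations

### 2.1 Definitions

Expectations over vertices are uniform. For $f,g:V\to\mathbb R$, let $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|_1=\mathbb E|f|$. A matrix $A$ acts by $(Af)(x)=\mathbb E_y[A(x,y)f(y)]$, and matrices are multiplied as operators. We write $A^*$ for the transpose and $\|A\|_\infty$ for the largest absolute entry.

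A *weighted graph* is a symmetric matrix with entries in $[0,1]$, where the diagonal need not vanish. Let $\mathrm{dist}(W,W')=\mathbb E_{x,y}|W(x,y)-W'(x,y)|$. The random graph $\mathbb G(W)$ is obtained by joining each pair of distinct vertices $x,y$ independently with probability $W(x,y)$, and then permuting the vertices uniformly.

**Definition 2.1** (tree densities): For a rooted tree $R$, let
$$f_R^W(x)=\mathbb E\prod_{uv\in E(R)}W(x_u,x_v),$$
where the root is mapped to $x$ and the other nodes are mapped to independent uniform vertices. The *density* of $R$ is $t(R,W)=\mathbb E f_R^W$.

We say that $W$ *agrees with $G$ on* a subspace $L\subseteq\mathbb R^V$ if $Wf=Gf$ for all $f\in L$.

**Claim 2.2.** *For every $G$ and $k$ there is a subspace $L$ of dimension at most $4^k$ with the following property. If $W$ agrees with $G$ on $L$, then $t(R,W)=t(R,G)$ for all trees $R$ with at most $k$ edges.*

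**Proof:** Let $L$ be spanned by the functions $f_R^G$ for the at most $4^k$ rooted trees with fewer than $k$ edges. We have $f_R^W=\prod_{R'}Wf_{R'}^W$, where $R'$ ranges over the subtrees rooted at the children of the root. By induction, $f_R^W=f_R^G$ whenever $R$ has at most $k$ edges. ∎

### 2.2 What Examples Reveal

**Lemma 2.3.** *Let $N\ge2^{Ck^3}$ for a suitable constant $C$, and let $m\le N^{1-1/k}$. Suppose that $t(R,W)=t(R,W')$ for all trees with at most $k$ edges. Then the distributions of $m$ examples from $\mathbb G(W)$ and from $\mathbb G(W')$ are at statistical distance at most $1/10$.*

**Proof:** View the $m$ unlabeled pairs as a multigraph. A component with more than $k$ edges contains $k+1$ edges that can be ordered so that each after the first meets an earlier one. This has probability at most $m^{k+1}(4k/N)^k\le(4k)^kN^{-1/k}$. A cycle, including a loop or a repeated pair, has probability at most $\sum_{j\ge1}(2m/N)^j=O(N^{-1/k})$. We may thus fix a forest whose components have at most $k$ edges.

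Fix $n=\lfloor N/(k+1)\rfloor\ge m$ disjoint $(k+1)$-tuples of vertices, such that the nontrivial components lie in distinct tuples among the first $m$. Let $Z_i$ be the graph that $\mathbb G(W)$ induces on the $i$th tuple. These variables are exchangeable and take at most $a=2^{\binom{k+1}2}$ values. Let $\mu$ be their common law and $\hat\mu$ their empirical distribution. We show in three steps that $Z_1,\dots,Z_m$ are nearly independent, with a law we can compute.

1. Given $\hat\mu$, these variables are drawn without replacement from an urn with $n$ balls of $a$ colors. By [DF80, Theorem 4], such draws are within distance $2am/n$ of draws with replacement, that is, of $\hat\mu^{\otimes m}$.

2. Two independent uniform tuples are disjoint with probability at least $1-(k+1)^2/N$. Hence $\Pr[Z_1=Z_2=z]\le\mu(z)^2(1+O(k^2/N))$, and so
$$\mathbb E\,\chi^2(\hat\mu\|\mu)=\sum_{z:\mu(z)>0}\frac{\mathrm{Var}\,\hat\mu(z)}{\mu(z)}\le\frac an+O(k^2/N).$$
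Relative entropy is at most $\chi^2$ and is additive over products. By Pinsker's inequality, the expected distance between $\hat\mu^{\otimes m}$ and $\mu^{\otimes m}$ is at most $2^{O(k^2)}\sqrt{m/N}$.

3. Let $\mu_0$ be the law obtained by drawing $k+1$ vertices independently and tossing a separate coin for each pair of positions. Then $\mu^{\otimes m}$ is within $m(k+1)^2/N$ of $\mu_0^{\otimes m}$.

The total error is $2^{O(k^2)}N^{-1/(2k)}$, which is below $1/20$. Under $\mu_0^{\otimes m}$ the components are labeled independently. A component gets label $1$ on the edge set $E_1$ and label $0$ on the remaining set $E_0$ with probability
$$\mathbb E\prod_{uv\in E_1}W(x_u,x_v)\prod_{uv\in E_0}(1-W(x_u,x_v)).$$
This expands into a polynomial in the densities of trees with at most $k$ edges, so it is the same for $W'$. ∎

Conversely, the densities of slightly smaller trees can be estimated.

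**Lemma 2.4.** *Let $R$ be a tree with $1\le e<k$ edges. For large $N$, an unbiased estimate of $t(R,G)$ with variance $O_k(N^{-1/k})$ can be computed from $N^{1-1/k}$ examples.*

**Proof:** Orient the edges of $R$, and assign to each a separate group of $m'=\lfloor N^{1-1/k}/e\rfloor$ examples. Consider the tuples consisting of one example per group. Call a tuple *successful* if all its labels are $1$ and some map $V(R)\to V$ sends each edge to its example. A tuple is successful with probability $t(R,G)N^{1-e}$. Our estimate is the number of successful tuples times $N^{e-1}/m'^e$.

Disjoint tuples are independent. Any $j\ge1$ edges of $R$ cover at least $j+1$ nodes. So two tuples sharing exactly $j$ examples are both successful with probability at most
$$N^{2(e+1)-(j+1)}N^{-2(2e-j)}=N^{1-2e+j}.$$
There are at most $\binom ej m'^{2e-j}$ such pairs of tuples. The variance is therefore at most $\sum_{j=1}^e\binom ejN^{j-1}/m'^j=O_k(N^{-1/k})$. ∎

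## 3 From Coarse Statistics to Exact Agreement

The *profile* $z(G,\tau)$ of a labeling $\tau:V\to[T]$ is the distribution of
$$\big(\tau(x),\ \tau(y),\ \tau(y'),\ G(x,y),\ G(x,y')\big)$$
for independent uniform $x,y,y'$. It is a vector with $4T^3$ entries. Norms of profiles are the usual, unnormalized ones.

**Theorem 3.1.** *For every integer $d\ge1$ and $0<\gamma\le1/2$ there are $T$ and $\delta$, with $T,1/\delta\le(2d/\gamma)^{O(d^3)}$, for which the following holds. For every graph $G$ and every subspace $L\subseteq\mathbb R^V$ of dimension at most $d$, there is a labeling $\tau:V\to[T]$ such that, if a graph $H$ on $V$ has a labeling $\tau'$ with*
$$\|z(H,\tau')-z(G,\tau)\|_1\le\delta,$$
*then some isomorphic copy of $H$ is within distance $\gamma$ of a weighted graph that agrees with $G$ on $L$.*

**Organization of the proof.** Subsection 3.1 finds the blocks in which weights may be moved. Subsection 3.2 absorbs small errors in these blocks. Subsection 3.3 constructs the labeling. Throughout, $G$ and $L$ are fixed and $\eta=\gamma/11$.

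### 3.1 Free and Frozen Blocks

**Lemma 3.2.** *There are a weighted graph $W_0$ that agrees with $G$ on $L$ and a symmetric matrix $M$ of rank at most $2d$ such that:*

1. *If $|M(x,y)|<1$, then $\eta\le W_0(x,y)\le1-\eta$.*
2. *At most $\eta N^2$ pairs have either $M\ge1$ and $G=1$, or $M\le-1$ and $G=0$.*

**Proof:** Let $h(w)=\min\{w,1-w,\eta\}$. Let $W_0$ maximize $\mathbb E\,h(W(x,y))$ among the weighted graphs that agree with $G$ on $L$. This is a feasible linear program. Its equality constraints are $Wf_i=Gf_i$, for a basis $(f_i)$ of $L$.

By duality there are functions $\lambda_i$ such that $W_0$ maximizes $\mathbb E\,h(W)-\sum_i\langle\lambda_i,Wf_i\rangle$ among *all* weighted graphs. Put
$$M(x,y)=\tfrac12\sum_i\big(\lambda_i(x)f_i(y)+f_i(x)\lambda_i(y)\big).$$
Then each entry $W_0(x,y)$ maximizes $h(w)-M(x,y)w$ over $[0,1]$. If $|M(x,y)|<1$, this function strictly increases on $[0,\eta]$ and strictly decreases on $[1-\eta,1]$. Item 1 follows.

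For Item 2, comparison with $w=0$ and $w=1$ gives, entrywise, $-MW_0\ge\max\{0,-M\}-\eta$. Agreement on $L$ therefore yields
$$0=\mathbb E[M(G-W_0)]\ge\mathbb E\big[MG+\max\{0,-M\}\big]-\eta,$$
where products are again entrywise. The last bracket is nonnegative everywhere, and is at least $1$ on the pairs counted in Item 2. ∎

A *block* of a partition $(V_a)$ of $V$ is a set $V_a\times V_b$.

**Lemma 3.3.** *For every real $N\times N$ matrix $A$ of rank at most $D$, there is a partition of $V$ into $(2D/\eta)^{O(D^2)}$ classes such that all but $\eta N^2$ pairs lie in blocks on which $\mathrm{sign}(A)\in\{-,0,+\}$ is constant.*

**Proof:** Write $A(x,y)=\ell_y(u_x)$, with points $u_x\in\mathbb R^D$ and linear functionals $\ell_y$. Fix a full-dimensional simplex $\Sigma$ containing all the points, and draw $y_1,\dots,y_r\in V$ independently.

Consider the $r$ equations $\ell_{y_j}=0$ and the $D+1$ equations of the facets of $\Sigma$. A *corner* is a point that is the unique solution of some $D$ of these equations. There are at most $n_0=(r+D+1)^D$ corners. A vertex $y$ *splits* a set of corners if $\ell_y$ takes both a positive and a negative value on it.

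For each $x$, intersect $\Sigma$ with closed halfspaces containing $u_x$, one for each $\ell_{y_j}$. The extreme points of this polytope are corners. By Carathéodory's theorem, $u_x$ is a convex combination, with positive coefficients, of a set $X_x$ of at most $D+1$ of them. No $y_j$ splits $X_x$.

A set of at most $D+1$ corners is specified by $D(D+1)$ indices of equations. Fix these indices and condition on the $y_j$ that they mention. If the resulting set is split by more than $\eta N$ vertices, then the probability that no other $y_j$ splits it is at most $(1-\eta)^{r-D(D+1)}$. There are $(r+D+1)^{D(D+1)}$ choices of indices. So for some $r=(2D/\eta)^{O(1)}$, a union bound gives a sample for which every $X_x$ is split by at most $\eta N$ vertices.

Classify each vertex $v$ by the set $X_v$ and by the signs of $\ell_v$ on all corners. An arrangement of $n_0$ hyperplanes in $\mathbb R^D$ has at most $(2n_0+1)^D$ faces, so there are $(2D/\eta)^{O(D^2)}$ classes. The classes of $x$ and $y$ determine whether $y$ splits $X_x$. If it does not, they also determine the sign of $\ell_y(u_x)$. ∎

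Apply Lemma 3.3 to the matrices with entries $M(x,y)-1$ and $M(x,y)+1$, and let $(V_a)$ be the common refinement. It has at most $K=(2d/\eta)^{O(d^2)}$ classes.

**Definition 3.4** (free and frozen blocks): A block is *free* if $|M|<1$ throughout it. It is *frozen to $0$* if $M\ge1$ throughout, and *frozen to $1$* if $M\le-1$ throughout. Let $Y_a$ be the union of the classes $V_b$ for which $V_a\times V_b$ is free.

Thus at most $2\eta N^2$ pairs lie in blocks that are neither free nor frozen. On free blocks, $W_0$ lies in $[\eta,1-\eta]$. On frozen blocks, $G$ differs from the frozen value in at most $\eta N^2$ pairs altogether.

### 3.2 Absorbing Small Errors

We need bases for $L$ whose quality does not depend on $L$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. For $Y\subseteq V$, apply it to $\{f1_Y:f\in L\}$ with the norm $\|\cdot\|_1$, and extend the functionals by Hahn–Banach. We obtain at most $d$ pairs of functions $\phi_{Y,i},\psi_{Y,i}$, supported on $Y$, with
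$$\|\phi_{Y,i}\|_1=1,\qquad\|\psi_{Y,i}\|_\infty\le1,\qquad f1_Y=\sum_i\langle f,\psi_{Y,i}\rangle\phi_{Y,i}\quad(f\in L).\tag{1}$$
Define $Q_Yw=\sum_i\langle w,\phi_{Y,i}\rangle\psi_{Y,i}$. By (1),
$$\langle Q_Yw,f\rangle=\langle w,f1_Y\rangle\qquad(f\in L).\tag{2}$$

**Lemma 3.5.** *Let $\Delta$ be a symmetric matrix, and let $\Delta_F$ equal $\Delta$ on the free blocks and $0$ elsewhere. Suppose that*

- *(i) $|(\Delta\phi_{Y_a,i})(x)|\le\beta$ for all $a,i$ and all $x\in V_a$;*
- *(ii) $|\langle\Delta\phi_{V_b,j},\phi_{V_a,i}\rangle|\le\beta$ for all $a,b,i,j$.*

*Then there is a symmetric matrix $C$, supported on the free blocks, with $\|C\|_\infty\le5d^2\beta$ and $Cf=\Delta_Ff$ for all $f\in L$.*

Condition (i) involves only $d$ numbers per vertex, however many classes there are. This is what will keep the number of labels polynomial in $1/\gamma$.

**Proof:** Let $A$ be the matrix whose row at $x\in V_a$ is $Q_{Y_a}\Delta(x,\cdot)$. It is supported on free blocks, and $\|A\|_\infty\le d\beta$ by (i). By (2), $Af=\Delta_Ff$ for $f\in L$. It remains to restore symmetry.

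Let $Q=\sum_aQ_{V_a}$. This operator acts separately on each class and satisfies $\|Qw\|_\infty\le d\|w\|_\infty$. By (2), $Q^*f=f$ for $f\in L$. Put
$$C=(I-Q)A+A^*(I-Q^*)+Q\Delta_FQ^*.$$
This matrix is symmetric and supported on free blocks. For $f\in L$,
$$Cf=(I-Q)\Delta_Ff+0+Q\Delta_Ff=\Delta_Ff.$$
The entries of each of the first two terms of $C$ are at most $(d+1)d\beta$ in absolute value. On a free block $V_a\times V_b$, the third term equals
$$\sum_{i,j}\langle\Delta\phi_{V_b,j},\phi_{V_a,i}\rangle\,\psi_{V_a,i}(x)\psi_{V_b,j}(y),$$
which is at most $d^2\beta$ in absolute value by (ii). ∎

### 3.3 Proof of Theorem 3.1

Set
$$B=\frac{Kd}\eta,\qquad\xi=\frac{\eta^2}{25d^2},\qquad\rho=\frac{\xi^2}{2dB},\qquad\delta=\frac{\rho^2}{16B^2}.$$

**The labeling.** Call $y\in V_b$ *heavy* if $\sum_j|\phi_{V_b,j}(y)|>B$. By Markov's inequality, at most $\eta N$ vertices are heavy. For heavy $y$ let $r_j(y)=0$. For other $y\in V_b$, let $r_j(y)$ be $\phi_{V_b,j}(y)$ rounded toward zero to a multiple of $\xi/d$.

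Let $\phi$ be one of the functions $\phi_{V_a,i}$ or $\phi_{Y_a,i}$. By (1), on each class $V_b$ we have $\phi=\sum_jc_j\phi_{V_b,j}$, with $c_j=\langle\phi,\psi_{V_b,j}\rangle\in[-1,1]$. Define $\hat\phi=\sum_jc_jr_j$ on $V_b$. Then
$$|\hat\phi|\le B,\qquad|\hat\phi_{V_b,j}|\le|\phi_{V_b,j}|,\qquad|\hat\phi-\phi|\le\xi\ \text{ at vertices that are not heavy}.\tag{3}$$

For $x\in V_a$, let $p_i(x)$ be $(G\hat\phi_{Y_a,i})(x)$ rounded toward zero to a multiple of $\rho$. The label of $x$ is
$$\tau(x)=\big(a,\ (r_j(x))_j,\ (p_i(x))_i\big).$$
The number of labels is at most $K(2Bd/\xi+1)^d(2B/\rho+1)^d=(2d/\gamma)^{O(d^3)}$. Every $\hat\phi$ is a function of the label.

**Aligning the graphs.** Let $H$ and $\tau'$ be as in the theorem. By changing $\tau'$ at no more than $\delta N/2$ vertices, we can make each label occur as often as under $\tau$. This moves the profile by at most $3\delta$. After renaming the vertices of $H$, we may assume that
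$$\|z(H,\tau)-z(G,\tau)\|_1\le4\delta.\tag{4}$$

Write $a(x)$ for the class of $x$, and consider
$$\mathbb E_x\sum_i\big((H\hat\phi_{Y_{a(x)},i})(x)-p_i(x)\big)^2.\tag{5}$$
Write each square as a product of two averages, one over $y$ and one over $y'$. This exhibits (5) as the expectation under $z(H,\tau)$ of a function bounded by $4dB^2$. With $G$ in place of $H$, its value is at most $d\rho^2$. Hence by (4) it is at most $2d\rho^2$.

Call $x$ *bad* if one of the differences in (5) exceeds $\xi$ in absolute value. The fraction of bad vertices is at most $2d\rho^2/\xi^2\le\xi/B^2$. Let $\Delta$ be $H-G$, with the rows and columns of all heavy or bad vertices set to zero.

**Verifying the conditions of Lemma 3.5.** We take $\beta=5\xi$.

For (i), let $x\in V_a$ be neither heavy nor bad, since otherwise its row is zero. Let $\phi=\phi_{Y_a,i}$. Replacing $\phi$ by $\hat\phi$ changes $(\Delta\phi)(x)$ by at most $\xi$, by (3). Since $\hat\phi$ vanishes on heavy vertices, next replacing $\Delta$ by $H-G$ changes it by at most $B\cdot\xi/B^2\le\xi$. Finally, $|((H-G)\hat\phi)(x)|\le\xi+\rho\le2\xi$. The total is at most $4\xi$.

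For (ii), replacing both functions by their rounded versions costs at most $2\xi$, by (1) and (3). Next replacing $\Delta$ by $H-G$ costs at most $2B^2\cdot\xi/B^2=2\xi$. By (4), what remains is at most $4\delta B^2\le\xi$ in absolute value.

**The repaired graph.** Let $C$ be given by Lemma 3.5, so that $\|C\|_\infty\le\eta^2$. Define
$$W=(1-\eta)(G+\Delta_F-C)+\eta W_0.$$
This matrix is symmetric and agrees with $G$ on $L$. Each entry of $G+\Delta_F$ is an entry of $G$ or of $H$. Wherever $C\ne0$, the term $\eta W_0$ lies in $[\eta^2,\eta-\eta^2]$. Therefore all entries of $W$ lie in $[0,1]$.

We have $\mathrm{dist}(W,G+\Delta_F)\le2\eta$. The graphs $G+\Delta_F$ and $H$ differ only on pairs of three kinds.

- Pairs with a heavy or bad endpoint. There are at most $4\eta N^2$.
- Pairs in blocks that are neither free nor frozen. There are at most $2\eta N^2$.
- Pairs in frozen blocks where $G$ or $H$ differs from the frozen value. There are at most $\eta N^2$ for $G$. By (4), there are at most $(\eta+4\delta)N^2\le2\eta N^2$ for $H$.

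Hence $\mathrm{dist}(W,H)\le11\eta=\gamma$. ∎

## 4 The Tester

The tester searches for a labeling of the input whose profile is close to one supplied by Theorem 3.1. We first show that this search can be carried out on a sample.

### 4.1 Optimizing on a Sample

Fix a function $\mathrm{cost}:(V\times[T])^6\to[-2,2]$. For a sequence of vertices $S=(s_1,\dots,s_n)$ and a labeling $\sigma:[n]\to[T]$, let
$$\mathrm{val}_S(\sigma)=\mathbb E_{i_1,\dots,i_6\in[n]}\ \mathrm{cost}\big((s_{i_1},\sigma(i_1)),\dots,(s_{i_6},\sigma(i_6))\big).$$
Let $\mathrm{opt}(S)$ be the minimum over $\sigma$. We regard $V$ as the sequence that lists every vertex once.

**Lemma 4.1.** *There is a constant $C$ such that the following holds for $0<\xi\le1/2$ and $n,N\ge(2T/\xi)^C$. If $S$ is uniform in $V^n$, then $|\mathrm{opt}(S)-\mathrm{opt}(V)|\le C\xi$ with probability at least $1-\exp(-\xi^2n/C)$.*

**Proof:** We may assume that the cost is symmetric in its six arguments. A *fractional* labeling assigns to each position a distribution on labels. In computing its value, the six labels are drawn independently. Drawing one label per position instead changes the expected value by $O(1/n)$ on $S$, and by $O(1/N)$ on $V$. So fractional labelings improve the optima by at most these amounts.

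Fix a fractional labeling $p$ of $V$, and fix $u$ of the entries of $S$. By McDiarmid's inequality,
$$|\mathrm{val}_S(p)-\mathrm{val}_V(p)|\le\xi+O((u+1)/n)\tag{6}$$
except with probability $2\exp(-\Omega(\xi^2n))$. Taking $p$ optimal and $u=0$ gives $\mathrm{opt}(S)\le\mathrm{opt}(V)+O(\xi)$.

For the converse, we show that every $S$ has a nearly optimal fractional labeling with a short description. Put $\theta=\xi^2$. A *seed* is a list of $t$ elements of $(V\times[T])^5$. It defines a labeling $b$ of all of $V$: the label $b(v)$ is the least $a$ that minimizes the average of $\mathrm{cost}((v,a),\cdot)$ over the list.

Given a fractional labeling $p$ of $S$, let $g(v,a)$ be the expectation of $\mathrm{cost}((v,a),\cdot)$ when the other five arguments are drawn from $(S,p)$. Draw a seed from the same distribution, with $t=O(\theta^{-2}\log(2T))$. By Hoeffding's inequality, $\mathbb E\,g(v,b(v))\le\min_ag(v,a)+\theta$ for each $v$. Hence some seed drawn from $S$ satisfies $\mathbb E_i\,g(s_i,b(s_i))\le\mathrm{val}_S(p)+\theta$. For this seed,
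$$\mathrm{val}_S((1-\theta)p+\theta b)=(1-6\theta)\,\mathrm{val}_S(p)+6\theta\,\mathbb E_i\,g(s_i,b(s_i))+O(\theta^2)\le\mathrm{val}_S(p)+O(\theta^2).$$

Start from an optimal labeling of $S$ and perform $\ell=\lceil\theta^{-3/2}\rceil$ such steps. The value increases by $O(\xi)$, and the initial labeling retains weight $(1-\theta)^\ell\le\xi$. Replace it by the constant labeling $1$, at a further cost of $O(\xi)$. The result is the restriction to $S$ of a fractional labeling of $V$ that is determined by the seeds. The seeds consist of $u=5t\ell$ entries of $S$, each with a label.

There are $(nT)^u$ choices of positions and labels. For each choice, condition on the entries at those positions and apply (6). For large enough $C$, a union bound gives $\mathrm{opt}(V)\le\mathrm{opt}(S)+O(\xi)$ with the stated probability. ∎

### 4.2 Proof of Theorem 1.1

Let $T$ and $\delta$ be given by Theorem 3.1 for $d=4^k$ and distance $\gamma/20$. Thus $T,1/\delta\le(1/\gamma)^{2^{O(k)}}$. For each $G\in\mathcal P$, let $\tau_G$ be the labeling given by that theorem for the subspace of Claim 2.2.

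Put $\zeta=\delta/(4T^{3/2})$. Let $Z$ be a maximal subset of $\{z(G,\tau_G):G\in\mathcal P\}$ whose members are more than $\zeta$ apart in Euclidean norm. A volume argument gives $|Z|\le(3/\zeta)^{4T^3}$.

**Profile Testing Algorithm** (input graph $H$)

1. Select a sequence $S$ of $n=\mathrm{poly}(T/\delta)$ independent uniform vertices.
2. Query all pairs in $S$, obtaining a graph $H_S$ on $[n]$.
3. Accept if $\|z(H_S,\sigma)-z\|_2^2\le2\zeta^2$ for some $z\in Z$ and some $\sigma:[n]\to[T]$. Otherwise reject.

If $N$ is too small for Lemma 2.3 or Lemma 4.1, we read the whole graph instead. Either way, the number of queries is $(1/\gamma)^{2^{O(k)}}$.

Fix $z\in Z$. Three labeled vertices determine an outcome of the profile, which we write as a unit vector $\mathbf e\in\mathbb R^{4T^3}$. For six labeled vertices, let the cost be $(\mathbf e-z)\cdot(\mathbf e'-z)$, where $\mathbf e$ and $\mathbf e'$ come from the first and last three. This cost lies in $[-2,2]$, and $\mathrm{val}_S(\sigma)=\|z(H_S,\sigma)-z\|_2^2$.

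By Lemma 4.1 and a union bound, with probability at least $2/3$ we have $|\mathrm{opt}(S)-\mathrm{opt}(V)|\le\zeta^2$ for all $z\in Z$. We show that in this event the algorithm is correct.

If $H\in\mathcal P$, then $\mathrm{opt}(V)\le\zeta^2$ for some $z\in Z$, and the algorithm accepts.

Now suppose that the algorithm accepts. Then for some $G\in\mathcal P$, some labeling of $H$ has a profile within Euclidean distance $2\zeta$ of $z(G,\tau_G)$. The $\ell_1$-distance is at most $4T^{3/2}\zeta=\delta$. By Theorem 3.1 and Claim 2.2, a copy of $H$ is within $\gamma/20$ of a weighted graph $W$ in which every tree with at most $k$ edges has the same density as in $G$.

By Markov's inequality, $\mathbb G(W)$ is within $\gamma$ of a copy of $H$ with probability at least $19/20$. If $H$ were $(\epsilon+\gamma)$-far from $\mathcal P$, the given tester would therefore accept $\mathbb G(W)$ with probability at most $1/3+1/20$. It accepts $\mathbb G(G)$, which is a copy of $G$, with probability at least $2/3$. This contradicts Lemma 2.3. ∎

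## 5 The Lower Bound

We use *graphons*, that is, symmetric measurable functions $[0,1]^2\to[0,1]$. Definition 2.1 applies to them unchanged. We need two standard facts [Lov12, Theorem 9.23 and Lemma 10.23]. Every sequence of graphs has a subsequence that converges in cut distance to a graphon, and tree densities are continuous in this distance.

### 5.1 The Construction

Let $h=\lfloor(k-1)/C_0\rfloor$ for a large constant $C_0$, and let $d=2^{h-3}$. Let $n$ be the largest odd integer not exceeding $1/(20\sqrt\epsilon)$. For small enough $c$ we have $h\ge3$ and $n\ge\epsilon^{-1/4}\ge3$. Put
$$\omega=e^{2\pi\mathrm i/n},\qquad\Gamma=\{\pm1\}\times\mathbb Z_n^d,\qquad\kappa(t)=\sum_{i=1}^d\cos(2\pi t_i/n).$$
We define a graphon $U$ that is constant on products of parts. All weights not specified below are $0$.

**Main parts.** There is one part for each $(s,t)\in\Gamma$. These have equal measure $\alpha$ and total measure $\mu=1-\epsilon'/4$. We call $s$ the *side* of the part. Parts $(s,t)$ and $(s',t')$ are joined with weight $1$ in two cases:

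- $s\ne s'$ and $t'-t=\pm e_i$ for some unit vector $e_i$;
- $s=s'$ and $\kappa(t'-t)>0$.

**Auxiliary parts.** The remaining measure is divided into equal parts of measure $\nu$, one for each node of a complete binary tree of depth $h$. A node $w$ is joined to its children $w0$ and $w1$ with weights $1$ and $1/2$, respectively.

Each leaf $w$ is assigned a function $g_w$ on $\Gamma$. The $4d+2\le2^h$ functions $\pm s$, $\pm\cos(2\pi t_i/n)$ and $\pm\sin(2\pi t_i/n)$ are each assigned once, and the other leaves get $0$. Leaf $w$ is joined to the main part $(s,t)$ with weight $(1+g_w(s,t))/2$.

To obtain $G_N$, give each part its share of $N$ vertices, up to rounding, and draw edges independently according to $U$. By concentration, we can fix outcomes such that $t(R,G_N)\to t(R,U)$ for all trees with fewer than $k$ edges.

### 5.2 Testing from Examples

**Lemma 5.1.** *Suppose that a graphon $W$ satisfies $t(R,W)=t(R,U)$ for all trees with fewer than $k$ edges. Then there are disjoint sets of measure $\alpha$, indexed by $\Gamma$, on whose products $W$ almost everywhere has the same weights as $U$ has on its main parts.*

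**Proof:** An *expression of size $j$* is a formal complex linear combination of rooted trees with at most $j$ edges. In any graphon it evaluates to a function, by Definition 2.1. Expressions are closed under conjugation and under products, where sizes add. They are also closed under applying the graphon as an operator, which adds $1$ to the size.

*Expressing coordinates in $U$.* Each $g_w$ has mean zero, and $\sum_wg_w=0$. So the degree function $U1$ takes at most six values:

- $3\nu/2$ on the root;
- $5\nu/2$ or $2\nu$ on other internal nodes;
- $\mu/2+\nu$ or $\mu/2+\nu/2$ on leaves;
- a single value, at least $4\nu$, on the main parts.

Only the root has degree $3\nu/2$, so its indicator is an expression of size $5$. Note also that siblings have different degrees.

For an internal node $w$, the function $U1_w$ equals $\nu(1_{w0}+\frac121_{w1})$ plus a multiple of the indicator of the parent, if there is one. Subtract that multiple. The resulting function and its product with $U1$ together span $1_{w0}$ and $1_{w1}$. By induction, the indicator of every node has size at most $2h+5$.

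Now apply $U$ to the indicators of the leaves, subtract the parent terms, and take linear combinations. We obtain expressions $\iota,s,\chi_1,\dots,\chi_d$ of size at most $2h+6$. In $U$ they vanish on the auxiliary parts. On the main part $(s,t)$ they equal $1,s,\omega^{t_1},\dots,\omega^{t_d}$, respectively.

*Transferring identities.* All expressions below have size $O(h)$, as do their squared absolute values. For large $C_0$, their integrals in $W$ and in $U$ are therefore equal. This has two consequences.

- (a) An expression that vanishes in $U$ vanishes almost everywhere in $W$.
- (b) Let $F(x,y)=\sum_jf_j(x)g_j(y)$ for expressions $f_j,g_j$. Then $\int W(x,y)F(x,y)\,dy$ is an expression, and $\iint WF=\iint UF$. Applying this to $|F|^2$, we see that if $F$ vanishes on the support of $U$, then it vanishes almost everywhere on the support of $W$.

We now work in $W$ and ignore null sets. By (a), $\iota^2=\iota$ and $s^2=|\chi_i|^2=\iota$. So $\iota$ is the indicator of a set $X$ of measure $\mu$, on which $s=\pm1$ and $|\chi_i|=1$. Define
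$$\Lambda(x,y)=\iota(x)\iota(y)\frac{1-s(x)s(y)}2,\qquad v_i(x,y)=\overline{\chi_i(x)}\chi_i(y).$$
Thus $\Lambda$ indicates the pairs on opposite sides. By (b), such pairs in the support of $W$ satisfy
$$(v_i-1)(v_j-1)=0\quad(i\ne j),\qquad(v_i-1)(v_i-\omega)(v_i-\bar\omega)=0.$$
That is, at most one $v_i$ differs from $1$, and it then equals $\omega$ or $\bar\omega$. By (a), for each $i$,
$$\int W(x,y)\Lambda(x,y)\frac{(v_i-1)(v_i-\bar\omega)}{(\omega-1)(\omega-\bar\omega)}\,dy=\alpha\,\iota(x).\tag{7}$$
On the pairs that contribute to (7), the fraction is the indicator of $v_i=\omega$.

*Recovering the parts.* Call $(s(x),\chi_1(x),\dots,\chi_d(x))$ the *position* of $x\in X$. The group $\Gamma$ acts freely on positions: $(\sigma,t)$ multiplies $s$ by $\sigma$ and $\chi_i$ by $\omega^{t_i}$. By (7), for almost every $x\in X$, the image of its position under $(-1,e_i)$ is occupied by a set of measure at least $\alpha$.

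That set again contains points satisfying (7), so the argument can be repeated. Since $n$ is odd, the elements $(-1,e_i)$ generate $\Gamma$. Hence every position in some orbit is occupied by measure at least $\alpha$. As $\mu=|\Gamma|\alpha$, these sets partition $X$ and have measure exactly $\alpha$. Index them by $\Gamma$, so that $v_i=\omega^{t'_i-t_i}$ between $(s,t)$ and $(s',t')$.

*Recovering the weights.* By (7) and symmetry, $W=1$ between $(s,t)$ and $(-s,t\pm e_i)$. Since $\iint W\Lambda=\iint U\Lambda$, the graphon $W$ vanishes on all other pairs from opposite sides.

Finally, choose $\kappa_0>0$ below all positive values of $\kappa$, and let
$$F=\big(\iota(x)\iota(y)-\Lambda\big)\Big(\mathrm{Re}\sum_iv_i-\kappa_0\Big).$$
On pairs from the same side, $F$ is positive where $U$ has weight $1$ and negative where $U$ has weight $0$. Elsewhere $F$ vanishes. So $\iint WF=\iint UF$ forces the same weights in $W$. ∎

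**Lemma 5.2.** *For large $N$, isomorphism to $G_N$ has an $\epsilon'$-tester that uses at most $N^{1-1/k}$ examples.*

**Proof:** We claim that there is $\xi>0$ for which the following holds for large $N$. If an $N$-vertex graph $H$ has $|t(R,H)-t(R,U)|\le\xi$ for all trees with fewer than $k$ edges, then $H$ is within $\epsilon'$ of a copy of $G_N$.

Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\xi\to0$. A subsequence converges in cut distance to a graphon $W$ as in Lemma 5.1. The couplings that witness this convergence assign the vertices of $H$ fractionally to the parts of $W$. Rounding at random gives disjoint vertex sets of size $(\alpha\pm o(1))N$, with edge densities within $o(1)$ of the weights of $U$. These weights are $0$ or $1$. So $H$ is within $2(1-\mu)+o(1)<\epsilon'$ of a copy of $G_N$, a contradiction.

The tester uses Lemma 2.4 to estimate all these densities to within $\xi/4$, from the same examples. It accepts if every estimate is within $\xi/2$ of $t(R,U)$. ∎

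### 5.3 Testing with Queries

**Lemma 5.3.** *For large $N$, every graph within distance $\epsilon$ of a copy of $G_N$ has at least $n^{d/4}/5$ distinct rows.*

**Proof:** For uniform $t\in\mathbb Z_n^d$ we have $\mathbb E\kappa=0$, $\mathbb E\kappa^2=d/2$ and $\mathbb E\kappa^4\le3d^2/4$. By Hölder's inequality,
$$(\mathbb E|\kappa|)^2\ge(\mathbb E\kappa^2)^3/\mathbb E\kappa^4\ge d/6.$$
Let $u$ be the indicator of $\kappa>0$. By symmetry, its Fourier coefficients $\hat u(e_i)$ are real and equal. They sum to $\mathbb E[u\kappa]=\mathbb E|\kappa|/2$, so $\hat u(e_i)^2\ge1/(24d)$.

Suppose that $t$ and $t'$ differ in at least $d/10$ coordinates. Distinct $n$th roots of unity are at least $4/n$ apart, so Parseval's identity gives
$$\Pr_y[u(y-t)\ne u(y-t')]\ge\sum_i\hat u(e_i)^2\,|\omega^{t_i}-\omega^{t'_i}|^2\ge\frac1{15n^2}.$$
Each side has more than $0.4N$ vertices. Therefore rows of $G_N$ from the parts $(1,t)$ and $(1,t')$ differ in at least $N/(40n^2)$ places.

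Let $\mathrm{dist}(H,G_N)\le\epsilon$. Call a vertex *faithful* if its rows in $H$ and $G_N$ differ in fewer than $N/(80n^2)$ places. At most $80n^2\epsilon N\le N/5$ vertices are not faithful, so side $1$ has at least $N/5$ faithful vertices.

Those that share a row in $H$ have indices $t$ at pairwise Hamming distance less than $d/10$. They occupy at most $2^dn^{d/10}\le n^{3d/4}$ parts, each of size at most $N/n^d$. So each row of $H$ is shared by at most $Nn^{-d/4}$ of them, and the lemma follows. ∎

**Proof of Theorem 1.2:** Take $G=G_N$. By Lemma 5.2, only the query bound remains.

Let $r=\lfloor n^{d/4}/6\rfloor$. Choose $u_1,\dots,u_r\in V$ and a map $j:V\to[r]$ uniformly and independently, and set $H(x,y)=G(u_{j(x)},u_{j(y)})$. This graph has at most $r$ distinct rows. By Lemma 5.3, it is $\epsilon$-far from every copy of $G$.

An algorithm making $q$ queries touches at most $2q$ vertices. Consider the process that answers its queries by mapping each newly touched vertex to an independent uniform vertex of $G$. The answers from $H$ can be coupled with this process unless two touched vertices have the same $j$-value. This has probability at most $2q^2/r$. Likewise, the answers from a random copy of $G$ can be coupled with the process except with probability $2q^2/N$.

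For $N\ge r$, a tester must therefore have $4q^2/r\ge1/3$. Hence $q=\Omega(n^{d/8})=\Omega(\epsilon^{-d/32})$. Since $d=2^{\Omega(k)}$, this exceeds $(1/\epsilon)^{2^{ck}}$ for small enough $c$. ∎

## 6 Various Comments

**Proof of Corollary 1.3.** For Item 1, let $k=\lceil2/\alpha\rceil$. If $N\ge C(\epsilon/2)^{2/\alpha}$, then the $(\epsilon/2)$-tester uses at most $N^{1-1/k}$ examples, and Theorem 1.1 applies with $\gamma=\epsilon/2$. Smaller graphs are read in full.

For Item 2, choose an increasing sequence $(N_k)_{k\ge1/c}$ with $m(N_k)\ge N_k^{1-1/k}$. Take each $N_k$ large enough for Theorem 1.2 with $\epsilon=c$ and $\epsilon'=1/k$. At size $N_k$, let the property be the one given by that theorem. At other sizes, let it contain all graphs.

For any fixed distance parameter, $m(N)$ examples suffice at all but finitely many sizes. At the remaining sizes, a bounded number of examples reveals the whole graph with high probability. The query complexity at distance $c$ is unbounded. ∎

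**Estimating distances.** Carenini and Seth [CS26] proved that if a graph property is testable with $\mathrm{poly}(1/\epsilon)$ queries, then the distance to it can be estimated to within $\epsilon$ with $\mathrm{poly}(1/\epsilon)$ queries. By Corollary 1.3, the same conclusion holds for every graph property testable from $\mathrm{poly}(1/\epsilon)N^{1-\alpha}$ examples.

**Symmetry alone does not suffice.** The analogue of Theorem 1.1 fails for affine-invariant properties of Boolean functions. The polynomials of degree at most $\log_2n$ on $\mathbb F_2^n$ are properly learnable, and hence testable [GGR96], from $n^{O(\log n)}/\epsilon$ examples. This is less than any fixed power of the domain size. Yet any $n$ values of a random such polynomial are uniform and independent, so testing requires more than $n$ queries.

**Limitations.** Theorem 1.1 bounds only the number of queries. The resulting tester has two-sided error. It depends on $\mathcal P$ and $N$ through the list $Z$, whose size is bounded independently of $N$, and we do not claim that this list can be computed efficiently.
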